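# Large deviations and exponential functionals for nonquadratic costs of Gaussian quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with time integrals of bounded nonquadratic functions of Gaussian quantum processes whose values at different times do not commute. The running cost is the Weyl quantization of the Fourier transform of a measure with finite moments of all orders, which covers occupation times of oscillator levels. We consider zero-mean stationary processes with an exponentially decaying commutator kernel and a continuous quantum spectral density vanishing at infinity. For these, we prove that the exponential functional of the integrated cost has a growth rate at every real value of the risk sensitivity parameter, and that the spectral distribution of the time-averaged cost obeys the full large deviation principle. The proof combines a horizon-independent bound on the complex-time evolution generated by the cost with a comparison inequality for processes having different commutation relations. For stable open quantum harmonic oscillators, and measures with a finite exponential moment, the growth rate comes from an isolated eigenvalue of a transfer operator and is real analytic on the whole axis. An example shows that adding a bounded cost to a quadratic one can make all positive exponential moments infinite.

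*AMS Subject Classification:* 81S25, 81S22, 81S05, 60F10, 60G15, 47A55, 82B10, 81Q93.

## 1. Introduction

The long-run performance of an open quantum system is usually quantified by integrating a running cost along the Heisenberg evolution of its variables. For open quantum harmonic oscillators (OQHOs), governed by linear Hudson–Parthasarathy equations [1], these variables form a Gaussian quantum process $X$. The integral $Q_T=\int_0^TV(X(t))dt$ is a self-adjoint operator, whose probability distribution is given by its spectral measure and the quantum state. Risk-sensitive analysis asks for the exponential moments $\mathbf Ee^{\theta Q_T}$ and for the probabilities of atypical values of $Q_T/T$.

For quadratic $V$, Vladimirov, Petersen and James [2], building on [3], computed the growth rate of this quadratic-exponential functional (QEF) in the frequency domain. They derived from it upper bounds on tail probabilities and on worst-case mean costs. State-space algorithms [4] and optimality conditions for controllers [5, 6] have followed. All of this rests on diagonalising a quadratic form. In classical probability, the quadratic case is an explicit instance of a general theory, due to Kac [7] and Donsker and Varadhan [8], which covers stationary Gaussian processes with continuous spectral densities [9, 10]. To our knowledge, this theory has had no counterpart for nonquadratic costs of noncommutative Gaussian processes.

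There are two obstacles. First, $e^{\theta Q_T}$ is not multiplicative in time, unlike time-ordered exponentials [11] or generating functions of commuting measurement records [12]. Second, the operator exponential is not monotone, so a bounded change of $Q_T$ need not change $\ln\mathbf Ee^{\theta Q_T}$ by a bounded amount.

The closest earlier results concern quantum spin systems. Cluster expansions treat high temperatures [13, 14]. Ogata [15] proved the full large deviation principle (LDP) for finite-range observables of spin chains; see also [16]. That proof uses Araki's theorem [17] that the evolution of a local observable extends to all complex times. For exponentially decaying interactions, such an extension was obtained in a strip [18], and in two dimensions the entire extension can fail [19]. In our setting, the commutator has exponential tails, the underlying variables are unbounded, and the state may be pure.

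The aim of the present paper is a large deviations theory for the bounded smooth costs specified in Sec. 2. The main result, Theorem 5.1, applies to zero-mean stationary Gaussian quantum processes with an exponentially decaying commutator kernel and a continuous spectral density vanishing at infinity. It gives the growth rate $\Upsilon(\theta)$ for every real $\theta$, and the full LDP whose rate function is the Legendre transform of $\Upsilon$. For these costs, the tail bound used in [2] therefore has the exact exponent. The spectral condition is the same as in the classical theorem of [10].

We also bound the change of $\Upsilon$ under perturbations of both the state and the commutation relations. For stable OQHOs, and costs whose Fourier measure has an exponential moment, we prove that $\Upsilon$ is real analytic. We do not obtain a closed formula for $\Upsilon$, and quadratic costs are not included.

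Several ingredients are borrowed. The commutator estimate in Lemma 3.1 is of Lieb–Robinson type, as used for Weyl operators in [20], and growing the interval around an observable goes back to [17]. The new step is to alternate these two estimates, so that the decay rate is restored after every extension in complex time. The comparison inequality is an operator version of Slepian–Kahane interpolation [21]. The space used for the transfer operator is modelled on the correlation functions of classical gases [22].

The material is arranged as follows. Section 2 specifies the processes and costs. Section 3 bounds the complex-time evolution, and Section 4 proves the comparison inequality. Section 5 establishes the growth rate and the LDP. Section 6 constructs a transfer operator for OQHOs, which Section 7 uses to prove analyticity. Section 8 discusses bounded perturbations of a quadratic cost, and Section 9 concludes. Appendix A contains an estimate needed in Section 6.

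## 2. Quantum Processes and Costs Being Considered

By a *kernel* on $[0,T]$ we mean a bounded Hermitian positive semi-definite function $C=P+i\Lambda:[0,T]^2\to\mathbb C^{n\times n}$, with real $P$ and $\Lambda$, which is continuous on the products of the intervals of some finite partition. It specifies a zero-mean Gaussian quantum process with
$$\mathbf E(X(s)X(t)^{\rm T})=C(s,t),\qquad [X(s),X(t)^{\rm T}]=2i\Lambda(s,t).$$
The Weyl operators $W_t(u):=e^{iu^{\rm T}X(t)}$, $u\in\mathbb R^n$, satisfy
$$W_s(u)W_t(v)=e^{-2iu^{\rm T}\Lambda(s,t)v}\,W_t(v)W_s(u),\tag{2.1}$$
$$\mathbf E\big(W_{t_1}(u_1)\cdots W_{t_p}(u_p)\big)=\exp\Big(-\frac12\sum_ju_j^{\rm T}C(t_j,t_j)u_j-\sum_{j<k}u_j^{\rm T}C(t_j,t_k)u_k\Big).\tag{2.2}$$
Every kernel is realised in the vacuum state of a Fock space $\mathfrak H$. Indeed, take $X_k(t)=a(g_{k,t})+a^\dagger(g_{k,t})$, where the vectors $g_{k,t}$ have Gram kernel $C$. The Weyl operators are then piecewise strongly continuous, and their integrals are taken in the strong sense. Throughout, we assume that
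$$\|\Lambda(s,t)\|\le\ell e^{-\gamma|s-t|}\tag{2.3}$$
for some $\ell,\gamma>0$, where $\|\cdot\|$ is the operator norm.

The cost is a nonzero real-valued function
$$V(x)=\int e^{iu^{\rm T}x}\mu(du),\qquad\int(1+|u|)^k|\mu|(du)<\infty\quad\text{for all }k,\tag{2.4}$$
where $\mu$ is a complex measure on $\mathbb R^n$ with total variation $m:=|\mu|(\mathbb R^n)$. Its Weyl quantization $V_t:=\int W_t(u)\mu(du)$ is self-adjoint, with $\|V_t\|\le m$. We write $V_t^j$ and $V_t^{jk}$ for the quantizations of $\partial_jV$ and $\partial_j\partial_kV$.

The class (2.4) contains all real Schwartz functions and smooth periodic functions. For an oscillator, it contains the projection onto any finite set of number states, for which $\mu$ has a density equal to a polynomial times a Gaussian. The time integral of this projection is the occupation time of those levels.

A *weight* is a measurable function $w:[0,T]\to[-1,1]$. We put
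$$Q:=\int_0^Tw(t)V_t\,dt,\qquad Q_T:=\int_0^TV_t\,dt,\qquad\Xi_{\theta,T}:=\mathbf Ee^{\theta Q_T}.\tag{2.5}$$
Since $\|Q\|\le mT$, the distribution of $Q$ is determined by its moments. By (2.2), it does not depend on how the kernel is realised.

## 3. Complex-Time Evolution Generated by the Cost

For a bounded operator $Y$, let $\alpha_z(Y):=e^{zQ}Ye^{-zQ}$. Its norm depends only on ${\rm Re}\,z$, so in this section $z$ is real. The obvious bound $e^{2m|z|T}\|Y\|$ grows with the horizon, and our aim is to remove this dependence for Weyl operators.

Put $\nu:=\gamma/2$. We measure the localisation of $Y$ near a time $\tau\in[0,T]$ by
$$|Y|_\tau:=\sup_{t\in[0,T],\,u\ne0}e^{\nu|t-\tau|}\frac{\|[Y,W_t(u)]\|}{|u|}.$$
By (2.1) and (2.3),
$$|W_\tau(u)|_\tau\le2\ell|u|.\tag{3.1}$$
A function $N(u)=M(1+|u|)^k$, with $M\ge1$ and $k\ge 0$, will be called a *majorant of radius $r$* if
$$\|\alpha_z(W_t(u))\|\le N(u)\tag{3.2}$$
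for all weights $w$, all $t$ and $u$, and all $|z|\le r$.

**Lemma 3.1.** *Suppose (2.3) and (2.4) hold, and $N$ is a majorant of radius $r$. Then, for every weight and every bounded $Y$ with $|Y|_\tau<\infty$,*
$$\|[Y,\alpha_z(W_t(u))]\|\le c\,|Y|_\tau\,|u|N(u)^2e^{-\nu|t-\tau|},\qquad|z|\le r,\tag{3.3}$$
$$\|\alpha_z(Y)\|\le\|Y\|+c\,|z|\,|Y|_\tau,\qquad|z|\le\min\Big(r,\frac{\nu}{8m}\Big).\tag{3.4}$$
*Here, $c$ is an explicit function of $N,r,\ell,\gamma,\mu$ alone, nondecreasing in $r$.* □

*Proof.* Define
$$\varphi(z):=\sup_{t,\ 0<|v|\le1}e^{\nu|t-\tau|}\frac{\|[Y,\alpha_z(W_t(v))]\|}{|v|},$$
so that $\varphi(0)\le|Y|_\tau$. For $u\ne0$, write $W_t(u)=W_t(u/j)^j$ with $j=\lceil|u|\rceil$ and apply the Leibniz rule. In each of the $j$ terms, the factors on either side of the commutator are evolved Weyl operators, of norm at most $N(u)$. Hence
$$\|[Y,\alpha_z(W_t(u))]\|\le\varphi(z)|u|N(u)^2e^{-\nu|t-\tau|}.\tag{3.5}$$
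By (2.1),
$$\partial_z\alpha_z(W_t(v))=\int_0^T\!\!\int w(s)\big(e^{-2iu^{\rm T}\Lambda(s,t)v}-1\big)\,\alpha_z(W_t(v))\,\alpha_z(W_s(u))\,\mu(du)\,ds.\tag{3.6}$$
The scalar factor has modulus at most $2\ell|u||v|e^{-\gamma|s-t|}$. Since $T$ is finite, this already shows that $\varphi$ is bounded on $[-r,r]$.

Let $|v|\le1$, and let $N_1$ be the value of $N$ on unit vectors. By (3.2) and (3.5), the commutator of $Y$ with the operator product in (3.6) has norm at most
$$\varphi(z)e^{-\nu|t-\tau|}e^{\nu|s-t|}\big(N(u)+N_1|u|N(u)^2\big).$$
Integration gives $\varphi(z)\le|Y|_\tau+c'\big|\int_0^z\varphi(y)dy\big|$, where
$$c':=\frac{4\ell}{\nu}\int|u|\big(N(u)+N_1|u|N(u)^2\big)|\mu|(du).$$
Gronwall's inequality and (3.5) yield (3.3) with the constant $e^{c'r}$.

To prove (3.4), consider the weights $w(t)\min(1,(D-|t-\tau|)_+)$, $D\ge0$. Let $Q^D$ and $\alpha_z^D$ be the corresponding integrals and evolutions. Then $Q^0=0$, $Q^D=Q$ for $D\ge T+1$, and $\|Q^D\|\le2mD$. The map $D\mapsto Q^D$ is continuously differentiable in norm, and Duhamel's formula gives
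$$\partial_D\alpha_z^D(Y)=\alpha_z^D\Big(\int_0^z\big[\alpha^D_{-y}(\partial_DQ^D),Y\big]dy\Big),\qquad\partial_DQ^D=\int_{D-1<|t-\tau|<D}w(t)V_t\,dt.$$
The outer conjugation multiplies the norm by at most $e^{4m|z|D}\le e^{\nu D/2}$. Applying (3.3) to the commutator, we obtain
$$\|\partial_D\alpha_z^D(Y)\|\le2|z|\,|Y|_\tau\,e^{c'r+\nu}e^{-\nu D/2}\int|u|N(u)^2|\mu|(du).$$
Integration over $D\ge0$ proves (3.4). Take $c$ to be the larger of the two constants. ∎

**Theorem 3.2.** *Suppose (2.3) and (2.4) hold. Then, for every $r>0$, there is a majorant of radius $r$ which depends only on $r,\ell,\gamma,\mu$. In particular, it does not depend on $T$.* □

*Proof.* Let $c_*$ be the constant of Lemma 3.1, evaluated at $N_*(u):=2(1+|u|)$ and $r=\nu/(8m)$. Put
$$\delta:=\min\Big(\frac{\nu}{8m},\frac1{2\ell c_*}\Big).$$
Let $M(r)$ be the least number for which $M(r)(1+|u|)$ is a majorant of radius $r$. Then $M(0)=1$. The function $M$ is continuous, because $M(r)\le M(r')\le e^{2mT(r'-r)}M(r)$ for $r'\ge r$.

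If $r\le\delta$ and $M(r)\le2$, then (3.1) and (3.4) give $\|\alpha_z(W_t(u))\|\le1+|u|$ for $|z|\le r$, so that $M(r)=1$. By continuity, $M(\delta)=1$. Thus $N_*$ is a majorant of radius $\delta$, and (3.4) gives
$$\|\alpha_y(Y)\|\le\|Y\|+\frac{|Y|_\tau}{2\ell},\qquad|y|\le\delta.\tag{3.7}$$

Now let $N$ be a majorant of any radius $r$, and let $|z|\le r$. Applying (3.3) to $Y=W_\tau(v)$ for all $\tau$ and $v$, and using (3.1), we find that
$$|\alpha_z(W_t(u))|_t\le2\ell c\,|u|N(u)^2.$$
Substitute $Y=\alpha_z(W_t(u))$ into (3.7). This gives
$$\|\alpha_{z+y}(W_t(u))\|\le N(u)+c|u|N(u)^2,\qquad |y|\le\delta,$$
and hence a majorant of radius $r+\delta$. The step $\delta$ is fixed, so induction reaches every radius. ∎

The resulting constants grow like iterated exponentials of $r$. Only their independence of $T$ is used below.

## 4. Comparison of Gaussian Quantum Processes

For the difference $\Delta$ of two kernels on $[0,T]$, let
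$$d_1(\Delta):=\int_0^T\|{\rm Re}\,\Delta(t,t)\|dt,\qquad d_2(\Delta):=\inf_{\Delta=\Delta'+\Delta''}\Big(\int_{[0,T]^2}\|\Delta'(s,t)\|\,ds\,dt+T\|\Delta''\|_{\rm op}\Big).$$
Here, $\Delta'$ and $\Delta''$ are bounded measurable functions, and $\|\Delta''\|_{\rm op}$ is the norm of the corresponding integral operator on $L^2([0,T],\mathbb C^n)$.

**Theorem 4.1.** *Suppose $V$ satisfies (2.4), and $C_0$, $C_1$ are kernels satisfying (2.3), with expectations $\mathbf E_0$, $\mathbf E_1$ and difference $\Delta:=C_1-C_0$. Let $f(x)=e^{\theta x}$ or $f(x)=1/\cosh(\theta(x-b))$, where $\theta,b\in\mathbb R$ and $|\theta|\le R$. Then, for every weight,*
$$|\ln\mathbf E_1f(Q)-\ln\mathbf E_0f(Q)|\le K\big(|\theta|\,d_1(\Delta)+\theta^2d_2(\Delta)\big),\tag{4.1}$$
*where $K$ depends only on $R,n,\ell,\gamma,\mu$.* □

*Proof.* For $0\le r\le1$, the function $C_r:=C_0+r\Delta$ is a kernel satisfying (2.3). We work in its Fock realisation, with expectation $\mathbf E_r$.

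Let $\mathfrak K$ be an auxiliary Hilbert space. For bounded operators $Y_0,Y_1,Y_2$ between the appropriate summands of $\mathfrak H\oplus(\mathfrak H\otimes\mathfrak K)\oplus\mathfrak H$, put
$$\mathbf Y:=\begin{bmatrix}0&Y_1&Y_0\\0&0&Y_2\\0&0&0\end{bmatrix},\qquad F(Y_0,Y_1,Y_2):=f(Q+\mathbf Y)_{13},$$
where $Q$ acts diagonally. The spectrum of $Q+\mathbf Y$ lies in $[-mT,mT]$, so $F$ is defined for every $f$ holomorphic near this interval. For $f(x)=x^p$,
$$F=\sum_{j+k=p-1}Q^jY_0Q^k+\sum_{j+k+l=p-2}Q^jY_1Q^kY_2Q^l.$$

The moment $\mathbf E_rQ^p$ is an integral of (2.2). Differentiation in $r$ multiplies the integrand by
$$\frac12\sum_j(iu_j)^{\rm T}\Delta(t_j,t_j)(iu_j)+\sum_{j<k}(iu_j)^{\rm T}\Delta(t_j,t_k)(iu_k).$$
Hence, for any decomposition $\Delta=\Delta'+\Delta''$ and any polynomial $f$,
$$\begin{aligned}\partial_r\mathbf E_rf(Q)={}&\mathbf E_rF(U,0,0)+\mathbf E_rF\big(0,G^\dagger,(I\otimes\Delta'')G\big)\\&+\sum_{j,k}\int_{[0,T]^2}\Delta'_{jk}(s,t)\,w(s)w(t)\,\mathbf E_rF(0,V_s^j,V_t^k)\,ds\,dt.\end{aligned}\tag{4.2}$$
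Here, $U:=\frac12\sum_{j,k}\int_0^Tw(t)\,{\rm Re}\,\Delta_{jk}(t,t)\,V_t^{jk}dt$. The operator $G:\mathfrak H\to\mathfrak H\otimes L^2([0,T],\mathbb C^n)$ is given by $(G\psi)_k(t):=w(t)V_t^k\psi$.

Our two functions $f$ are uniform limits of polynomials on a complex neighbourhood of $[-mT,mT]$. By the Cauchy formula, both $\mathbf E_rf(Q)$ and the right-hand side of (4.2) then converge uniformly in $r$. Thus (4.2) holds for these functions as well.

It remains to estimate $F$. Put $\beta_j:=\sup_{|z|\le R/2}\|\alpha_z(Y_j)\|$. The Dyson expansion terminates at the second order and gives
$$e^{\theta(Q+\mathbf Y)}=e^{\theta Q/2}(I+\mathbf R_\theta)e^{\theta Q/2},$$
$$\mathbf R_\theta:=\theta\int_{-1/2}^{1/2}\alpha_{s\theta}(\mathbf Y)\,ds+\theta^2\int_{-1/2<s<s'<1/2}\alpha_{s\theta}(\mathbf Y)\alpha_{s'\theta}(\mathbf Y)\,ds\,ds'.$$
The matrix $\mathbf R_\theta$ is strictly upper triangular. Its $(1,2)$, $(2,3)$ and $(1,3)$ entries have norms at most
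$$|\theta|\beta_1,\qquad|\theta|\beta_2,\qquad|\theta|\beta_0+\tfrac12\theta^2\beta_1\beta_2.\tag{4.3}$$

For the second function, put $H:=\cosh(\theta(Q-b))$ and $S_\pm:=(e^{\pm\theta(Q-b)}/(2H))^{1/2}$. Then
$$\cosh(\theta(Q+\mathbf Y-b))=H^{1/2}(I+\mathbf R)H^{1/2},\qquad\mathbf R:=S_+\mathbf R_\theta S_++S_-\mathbf R_{-\theta}S_-.$$
Since $S_+^2+S_-^2=I$, the entries of $\mathbf R$ also obey (4.3). The inverse of the displayed operator is $H^{-1/2}(I-\mathbf R+\mathbf R^2)H^{-1/2}$.

In both cases, therefore, $F=f(Q)^{1/2}\widetilde Ff(Q)^{1/2}$ with $\|\widetilde F\|\le|\theta|\beta_0+\frac32\theta^2\beta_1\beta_2$. Consequently,
$$|\mathbf E_rF|\le\big(|\theta|\beta_0+\tfrac32\theta^2\beta_1\beta_2\big)\,\mathbf E_rf(Q).\tag{4.4}$$

By Theorem 3.2, the norms of $\alpha_z(V_t^j)$ and $\alpha_z(V_t^{jk})$ for $|z|\le R/2$ are bounded by a constant $M$ independent of $T$, $r$ and $w$. Those of $\alpha_z(G)$ and $\alpha_z(G^\dagger)$ are then at most $M\sqrt{nT}$. Applying (4.4) to the three terms of (4.2) bounds $|\partial_r\ln\mathbf E_rf(Q)|$ by the right-hand side of (4.1). Integration over $r$ completes the proof. ∎

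## 5. Infinite-Horizon Growth Rate and Large Deviations in the Stationary Case

Now let $X$ be stationary, with kernel $C(s-t)$, where
$$C(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\lambda t}\Sigma(\lambda)\,d\lambda,\qquad\Sigma\ \text{is continuous and}\ \lim_{|\lambda|\to\infty}\Sigma(\lambda)=0.\tag{5.1}$$
The integrable function $\Sigma=\Phi+i\Psi\succeq0$ is the quantum spectral density. Condition (5.1) holds, in particular, when $C$ is continuous and integrable, as assumed in [2]. Let $\mathbf P_T$ denote the probability distribution of $Q_T/T$.

**Theorem 5.1.** *Suppose $X$ is a zero-mean stationary Gaussian quantum process satisfying (2.3) and (5.1), and $V$ satisfies (2.4). Then the limit*
$$\Upsilon(\theta):=\lim_{T\to+\infty}\frac1T\ln\Xi_{\theta,T}\tag{5.2}$$
*exists and is finite for every $\theta\in\mathbb R$. The distributions $\mathbf P_T$ satisfy the LDP with the good rate function $\mathcal I(x):=\sup_{\theta\in\mathbb R}(\theta x-\Upsilon(\theta))$. That is, for every Borel set $S\subset\mathbb R$,*
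$$-\inf_{{\rm int}\,S}\mathcal I\le\liminf_{T\to+\infty}\frac1T\ln\mathbf P_T(S)\le\limsup_{T\to+\infty}\frac1T\ln\mathbf P_T(S)\le-\inf_{\overline S}\mathcal I.\tag{5.3}$$
*The only zero of $\mathcal I$ is $\mathbf EV_0$. Furthermore, with $K$ from Theorem 4.1,*
$$|\ln\Xi_{\theta,T}-T\Upsilon(\theta)|\le K\theta^2\int_{\mathbb R}|t|\,\|C(t)\|\,dt,\qquad|\theta|\le R,\quad T>0,\tag{5.4}$$
*whenever the integral is finite.* □

*Proof.* For $L>0$, let $C^L(s,t):=C(s-t)$ if $\lfloor s/L\rfloor=\lfloor t/L\rfloor$, and $C^L(s,t):=0$ otherwise. This is a kernel satisfying (2.3), and $d_1(C-C^L)=0$. It is realised on a tensor product, with one factor per block. Under its expectation $\mathbf E^L$, the variable $Q_T$ is thus a sum of $\lfloor T/L\rfloor$ commuting independent copies of $Q_L$ and an independent remainder bounded by $mL$.

We first show that
$$\epsilon_L:=\limsup_{T\to+\infty}\frac1Td_2(C-C^L)\longrightarrow0\quad\text{as }L\to+\infty.\tag{5.5}$$
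Given $\eta>0$, approximate $\Sigma$ uniformly within $\eta$ by a smooth compactly supported function. This gives $C=C'+C''$, where $C'$ is integrable and convolution with $C''$ has norm at most $\eta$. Removing the diagonal blocks of the latter operator leaves a norm of at most $2\eta$. For $C'$, the integral of $\|C'(s-t)\|$ over $s$ in one block and $t$ outside it is at most $\int\min(|t|,L)\|C'(t)\|dt$. Hence
$$\epsilon_L\le2\eta+\int\min(|t|/L,1)\,\|C'(t)\|\,dt,\tag{5.6}$$
and (5.5) follows by dominated convergence.

Put $\Upsilon_L(\theta):=L^{-1}\ln\Xi_{\theta,L}$. Theorem 4.1 with $f(x)=e^{\theta x}$ gives
$$\limsup_{T\to+\infty}|\Upsilon_T(\theta)-\Upsilon_L(\theta)|\le K\theta^2\epsilon_L,\qquad|\theta|\le R.$$
By (5.5), the limit (5.2) exists, and
$$|\Upsilon(\theta)-\Upsilon_L(\theta)|\le K\theta^2\epsilon_L,\qquad|\theta|\le R.\tag{5.7}$$
Taking $C'=C$ and $\eta=0$ in (5.6) proves (5.4).

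The bound (5.7) also shows that $\Upsilon$ is differentiable at zero, with $\Upsilon'(0)=\Upsilon_L'(0)=\mathbf EV_0$. Since $\Upsilon$ is convex, this is the only zero of $\mathcal I$. Since $|\Upsilon(\theta)|\le m|\theta|$, the function $\mathcal I$ is infinite outside $[-m,m]$ and has compact level sets.

The upper bound in (5.3) is the usual consequence of (5.2) and the exponential Chebyshev inequality [23, Theorem 2.3.6(a)]. For the lower bound, we use the second function in Theorem 4.1, because $\Upsilon$ is not known to be differentiable away from zero.

By Cramér's theorem, $Q_T/T$ satisfies the LDP under $\mathbf E^L$, with the rate function $\mathcal I_L$ conjugate to $\Upsilon_L$. Varadhan's lemma [23] and the minimax theorem give
$$\lim_{T\to+\infty}\frac1T\ln\mathbf E^Le^{-R|Q_T-xT|}=-\inf_y\big(\mathcal I_L(y)+R|y-x|\big)=-\sup_{|\theta|\le R}\big(\theta x-\Upsilon_L(\theta)\big).$$
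Note that $e^{-|y|}\le1/\cosh y\le2e^{-|y|}$. Apply Theorem 4.1 with $\theta=R$ and $b=xT$, and let first $T$ and then $L$ tend to infinity. In view of (5.5) and (5.7),
$$\lim_{T\to+\infty}\frac1T\ln\mathbf Ee^{-R|Q_T-xT|}=-\sup_{|\theta|\le R}\big(\theta x-\Upsilon(\theta)\big)\ge-\mathcal I(x).$$
On the other hand, for any $\eta>0$,
$$\mathbf Ee^{-R|Q_T-xT|}\le\mathbf P_T((x-\eta,x+\eta))+e^{-R\eta T}.$$
If $\mathcal I(x)<\infty$, choose $R$ with $R\eta>\mathcal I(x)$. It follows that
$$\liminf_{T\to+\infty}\frac1T\ln\mathbf P_T((x-\eta,x+\eta))\ge-\mathcal I(x),$$
which proves the lower bound in (5.3). ∎

In particular, for any $x>\mathbf EV_0$ in the interior of $\{\mathcal I<\infty\}$,
$$\lim_{T\to+\infty}\frac1T\ln\mathbf P_T([x,+\infty))=-\sup_{\theta\ge0}(\theta x-\Upsilon(\theta)).$$
Costs depending on finitely many delayed values of $X$ are also covered, since stacking delayed copies of the process preserves the hypotheses.

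**Corollary 5.2.** *Suppose two processes satisfy the conditions of Theorem 5.1 with the same $\ell,\gamma,V$. Then their growth rates satisfy*
$$|\Upsilon^{(1)}(\theta)-\Upsilon^{(0)}(\theta)|\le K\Big(|\theta|\,\|P_1(0)-P_0(0)\|+\theta^2\sup_\lambda\|\Sigma_1(\lambda)-\Sigma_0(\lambda)\|\Big),\qquad|\theta|\le R.$$
□

*Proof.* Take $\Delta'=0$ in (4.1). The norm of a truncated convolution operator is at most the supremum of the norm of its symbol. Divide by $T$ and pass to the limit. ∎

This robustness bound allows changes in the linear dynamics, and it remains valid for pure states. By comparison, the relative entropy uncertainty class of [2, Sec. 11] requires an inclusion of supports, which leaves a vacuum field state unperturbed. Taking $C_1=C$ and $C_0=P$ also shows that $\Upsilon$ differs from its classical counterpart by at most $K\theta^2\sup_\lambda\|\Psi(\lambda)\|$.

## 6. Application to Open Quantum Harmonic Oscillators

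Let $X$ consist of the system variables of an OQHO
$$dX=AX\,dt+B\,d\mathcal W\tag{6.1}$$
in its invariant state, with $A$ Hurwitz. The input $\mathcal W$ is a quantum Wiener process with Itô matrix $\Omega\succeq0$; for vacuum fields, $\Omega=I+iJ$ (see [2, Sec. 10]). Then
$$C(t)=e^{tA}C(0)\quad(t\ge0),\qquad C(0)=\int_0^\infty e^{rA}B\Omega B^{\rm T}e^{rA^{\rm T}}dr,$$
so Theorem 5.1 applies, including (5.4). In this section and the next, we strengthen (2.4) to
$$\int e^{\varepsilon_0|u|}|\mu|(du)<\infty\quad\text{for some }\varepsilon_0>0.\tag{6.2}$$
This still covers trigonometric polynomials and occupation times of number states.

The forced response $X(t)-e^{tA}X(0)$ has the kernel
$$C^\circ(s,t)=\int_0^{\min(s,t)}e^{(s-r)A}B\Omega B^{\rm T}e^{(t-r)A^{\rm T}}dr=C(s-t)-e^{sA}C(0)e^{tA^{\rm T}}.\tag{6.3}$$
Denote its expectation by $\mathbf E^\circ$. Choose $c_0\ge1$ and $\gamma>0$ so that $\|e^{tA}\|\le c_0e^{-\gamma t}$ for $t\ge0$, and both kernels are bounded by $c_0e^{-\gamma|s-t|}$.

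Fix $R>0$. There is a constant $c_1$ such that, for all $\theta_1,\theta_2\in[-R,R]$ and $T_1,T_2\ge0$,
$$\Big|\ln\mathbf E^\circ\exp\Big(\theta_1\int_0^{T_1}V_t\,dt+\theta_2\int_{T_1}^{T_1+T_2}V_t\,dt\Big)-T_1\Upsilon(\theta_1)-T_2\Upsilon(\theta_2)\Big|\le c_1.\tag{6.4}$$
To see this, compare $C^\circ$ with the kernel which equals $C(s-t)$ when $s,t$ lie on the same side of $T_1$, and vanishes otherwise. Both $d_1$ and $d_2$ are bounded independently of $T_1,T_2$. Apply Theorem 4.1 with the weight taking the values $\theta_j/R$, and then apply (5.4) to the two independent parts.

We next represent exponential moments as sums over finite configurations. A *charge* is a triple $(s,t,u)$, where $s\in[0,1]$ is a position in an operator product, $t\ge0$ is a time, and $u\in\mathbb R^n$. For a finite set $\mathbf c$ of charges with distinct positions, let $E(\mathbf c)$ be the right-hand side of (2.2) for the kernel $C^\circ$, with the charges ordered by position. Thus $|E(\mathbf c)|\le1$.

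For a bounded measurable function $\vartheta:[0,T]\to\mathbb C$, define a complex measure on such sets by
$$\int F(\mathbf b)\,\pi_\vartheta(d\mathbf b):=\sum_{q\ge0}\frac1{q!}\int F\big(\{(s_j,t_j,u_j)\}_{j\le q}\big)\prod_{j\le q}\vartheta(t_j)\,ds_j\,dt_j\,\mu(du_j).$$
By the binomial formula, whenever the integrals converge absolutely,
$$\int\sum_{\mathbf c\subset\mathbf b}F(\mathbf c,\mathbf b\setminus\mathbf c)\,\pi_\vartheta(d\mathbf b)=\iint F(\mathbf c,\mathbf b)\,\pi_\vartheta(d\mathbf c)\,\pi_\vartheta(d\mathbf b).\tag{6.5}$$
Put $H:=\int_0^T\vartheta(t)V_t\,dt$. For a set $\mathbf c$ with positions $s_1<\dots<s_p$, expansion of the exponentials shows that
$$Z_\vartheta(\mathbf c):=\int E(\mathbf c\cup\mathbf b)\,\pi_\vartheta(d\mathbf b)=\mathbf E^\circ\big(e^{s_1H}W_{t_1}(u_1)e^{(s_2-s_1)H}\cdots W_{t_p}(u_p)e^{(1-s_p)H}\big).\tag{6.6}$$

A *terminal configuration* $\xi$ is a finite set of pairs $(s,v)$ with distinct positions. These are read as charges at the final time of the interval in question. Define the mixed differences
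$$Z_\vartheta(\mathbf c\,|\,\xi):=\sum_{\xi'\subset\xi}(-1)^{|\xi\setminus\xi'|}Z_\vartheta(\mathbf c\cup\xi'),\qquad\rho_\vartheta(\xi):=Z_\vartheta(\emptyset\,|\,\xi).$$
In particular, $\rho_\vartheta(\emptyset)=\mathbf E^\circ e^H$. For $T=0$, the function $\rho_\vartheta$ is the indicator $\rho_*$ of the empty configuration, since $C^\circ(0,0)=0$.

Given a block length $L$, write $\pi_\theta$ and $Z_\theta$ for the case $\vartheta\equiv\theta$ on $[0,L]$. Let $\mathcal P$ map a charge $(s,t,u)$ to the pair $(s,e^{tA^{\rm T}}u)$. The transfer operator is
$$(\mathcal S_\theta\rho)(\xi):=\sum_{\chi\subset\xi}\int Z_\theta(\chi\cup\mathbf c\,|\,\xi\setminus\chi)\;\rho(\mathcal P(\chi\cup\mathbf c))\;\pi_\theta(d\mathbf c),\tag{6.7}$$
where the elements of $\chi$ are charges at time $L$.

**Lemma 6.1.** *Suppose $\vartheta'$ equals $\vartheta$ on $[0,T]$ and the constant $\theta$ on $(T,T+L]$. Then $\rho_{\vartheta'}=\mathcal S_\theta\rho_\vartheta$.* □

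*Proof.* Let $\mathbf a$ consist of charges with times in $[0,T]$, and $\mathbf b$ of charges with times in $[0,L]$. Write $\mathbf b+T$ for the time shift of $\mathbf b$. Splitting the integral (6.3) at $r=T$ gives
$$E(\mathbf a\cup(\mathbf b+T))=E(\mathbf a\cup\mathcal P\mathbf b)\,E(\mathbf b),$$
where $\mathcal P\mathbf b$ is placed at time $T$. Integration over $\mathbf a$, and then over the charges in the last block, yields
$$Z_{\vartheta'}(\xi)=\int E(\xi\cup\mathbf b)\,Z_\vartheta(\mathcal P(\xi\cup\mathbf b))\,\pi_\theta(d\mathbf b).$$
By Möbius inversion, the second factor equals $\sum_{\chi\subset\xi,\,\mathbf c\subset\mathbf b}\rho_\vartheta(\mathcal P(\chi\cup\mathbf c))$. Hence, by (6.5),
$$Z_{\vartheta'}(\xi)=\sum_{\chi\subset\xi}\int Z_\theta(\xi\cup\mathbf c)\,\rho_\vartheta(\mathcal P(\chi\cup\mathbf c))\,\pi_\theta(d\mathbf c).$$
Taking the mixed difference in $\xi$ gives (6.7). All series converge absolutely, because $|E|\le1$ and $\rho_\vartheta(\xi)=O(2^{|\xi|})$. ∎

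Put $\kappa_\theta:=e^{L\Upsilon({\rm Re}\,\theta)}$ and $\varepsilon:=\varepsilon_0/(4c_0+3)$. Lemma A.1 in the Appendix provides a constant $c_2$, independent of $L$, such that, for complex $|\theta|\le R$,
$$|Z_\theta(\mathbf c\,|\,\xi)|\le c_2\kappa_\theta\sqrt{|\xi|!}\,\prod_{\mathbf c}h(u)\prod_\xi|v|^{1/2}h(v),\qquad h(u):=c_2e^{2\varepsilon|u|}.\tag{6.8}$$
Let $\omega(v):=c_3|v|^{1/4}e^{4\varepsilon|v|}$, with $c_3$ so large that
$$\varrho(v):=\frac{|v|^{1/2}h(v)}{\omega(v)}\le\frac12.$$
Note that $\varrho(v)\to0$ as $|v|\to0$ or $|v|\to\infty$. Let $\mathfrak B$ be the Banach space of Borel functions $\rho$ of terminal configurations whose norm, defined as the least constant in
$$|\rho(\xi)|\le\|\rho\|\sqrt{|\xi|!}\,\prod_\xi\omega(v),$$
is finite.

**Lemma 6.2.** *Suppose $A$ is Hurwitz and (6.2) holds. If $L$ is sufficiently large, then $\mathcal S_\theta$ is a holomorphic family of bounded operators on $\mathfrak B$ for $|\theta|<R$. Each $\mathcal S_\theta$ is the sum of a compact operator and an operator of norm at most $\kappa_\theta/2$.* □

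*Proof.* By the choice of $\varepsilon$, the quantity
$$c_4:=R\int_0^\infty\!\!\int h(u)\,\omega(e^{tA^{\rm T}}u)\,|\mu|(du)\,dt$$
is finite. If $\|e^{LA}\|\le\frac12$, then
$$\sqrt2\,h(v)\,\omega(e^{LA^{\rm T}}v)\le\delta_L\,\omega(v),\qquad\delta_L:=\sqrt2\,c_2\|e^{LA}\|^{1/4}.$$
For $p=|\xi|$, $j=|\chi|$ and $q=|\mathbf c|$, we also have $(j+q)!\,(p-j)!\le2^{j+q}p!\,q!$. Combining these bounds with (6.8), we find that the term of (6.7) indexed by $\chi$, divided by $\sqrt{p!}\prod_\xi\omega(v)$, has modulus at most
$$c_5\kappa_\theta\|\rho\|\,\delta_L^{\,j}\prod_{\xi\setminus\chi}\varrho(v),\qquad c_5:=c_2\sum_{q\ge0}\frac{(\sqrt2\,c_4)^q}{\sqrt{q!}}.\tag{6.9}$$

The constant $c_5$ does not depend on $L$, so we can choose $L$ with $\max(1,c_5)\,\delta_L\le\frac14$. Then
$$(\tfrac12+\delta_L)^p-2^{-p}\le p(\tfrac34)^{p-1}\delta_L\le2\delta_L.$$
Hence the terms with $\chi\ne\emptyset$ define an operator of norm at most $2c_5\delta_L\kappa_\theta\le\kappa_\theta/2$.

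Now consider the term with $\chi=\emptyset$. After the same normalisation, it pairs a function of $\mathbf c$ bounded by $\|\rho\|$ with a kernel $k_\xi\in L^1(|\pi_\theta|)$. The calculation leading to (6.9) gives $\|k_\xi\|_1\le c_5\kappa_\theta\prod_\xi\varrho(v)$. This is uniformly small unless $p$ is bounded and all $|v_j|$ lie in a compact subset of $(0,\infty)$.

The remaining configurations lie in finitely many compact parameter sets, with $0\le s_1\le\dots\le s_p\le1$ and ties resolved by the index. Along any convergent sequence in such a set, $Z_\theta(\mathbf c\,|\,\xi)$ converges for almost every $\mathbf c$, by (6.6). The bound (6.8) and dominated convergence then give convergence of $k_\xi$ in $L^1$. The whole family $\{k_\xi\}$ is therefore totally bounded, so this term is a norm limit of finite-rank operators.

Finally, $(\mathcal S_\theta\rho)(\xi)$ is holomorphic in $\theta$ for each $\rho$ and $\xi$, and $\|\mathcal S_\theta\|$ is bounded for $|\theta|<R$. Cauchy's estimates imply holomorphy in the operator norm. ∎

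## 7. Analyticity of the Growth Rate

The operator $\mathcal S_\theta$ has a complex kernel, so the Perron–Frobenius theorem is not directly available. Instead, the two-parameter estimate (6.4) will rule out a change of the eigenvalue branch which gives the growth rate.

**Theorem 7.1.** *Suppose $X$ is the stationary process of an OQHO (6.1) with a Hurwitz matrix $A$, and the cost (2.4) satisfies (6.2). Then $\Upsilon$ is real analytic on $\mathbb R$. Moreover, for any $R>0$ and all sufficiently large $L$, the number $e^{L\Upsilon(\theta)}$ is an isolated eigenvalue of finite multiplicity of the operator (6.7) on $\mathfrak B$, for every $\theta\in(-R,R)$.* □

*Proof.* Put $\mathcal J:=[e^{-c_1},e^{c_1}]$. We will use the following observation twice.

> Suppose $(\zeta_1\zeta_2)^kF(\zeta_1,\zeta_2)$ is holomorphic near the origin for some $k$, and $F$ takes values in $\mathcal J$ on a product of two short rays issuing from the origin. Then $F$ is holomorphic at the origin, and $F(0,0)\in\mathcal J$.

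Indeed, fix $\zeta_2$ on its ray. Boundedness as $\zeta_1\to0$ makes the coefficients of the negative powers of $\zeta_1$ vanish. These coefficients then vanish identically in $\zeta_2$. The same argument applies to the other variable.

Choose $L$ as in Lemma 6.2, and let $\theta_1,\theta_2\in(-R,R)$. By the analytic Fredholm theorem, $(z-\mathcal S_\theta)^{-1}$ is meromorphic for $|z|>\kappa_\theta/2$, with finite-rank principal parts. For large $|z_1|$ and $|z_2|$,
$$G(z_1,z_2):=\big((z_2-\mathcal S_{\theta_2})^{-1}(z_1-\mathcal S_{\theta_1})^{-1}\rho_*\big)(\emptyset)=\sum_{j,k\ge0}\frac{(\mathcal S_{\theta_2}^k\mathcal S_{\theta_1}^j\rho_*)(\emptyset)}{z_1^{j+1}z_2^{k+1}}.$$
By Lemma 6.1 and (6.4), the numerator lies in $\kappa_{\theta_1}^j\kappa_{\theta_2}^k\mathcal J$. The identity therefore continues to $|z_1|>\kappa_{\theta_1}$, $|z_2|>\kappa_{\theta_2}$. For positive $z_1,z_2$ in this region,
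$$(z_1-\kappa_{\theta_1})(z_2-\kappa_{\theta_2})\,G(z_1,z_2)\in\mathcal J.$$
Let $\Pi(\theta)$ be the residue of $(z-\mathcal S_\theta)^{-1}$ at $z=\kappa_\theta$. The observation gives
$$\big(\Pi(\theta_2)\Pi(\theta_1)\rho_*\big)(\emptyset)\in\mathcal J.\tag{7.1}$$
In particular, $\Pi(\theta)\ne0$. Thus $\kappa_\theta$ is an isolated eigenvalue of finite multiplicity, with Riesz projection $\Pi(\theta)$.

Fix $\theta_0\in(-R,R)$. We use analytic perturbation theory for such an eigenvalue [24, Secs. II.1 and VII.1.3]. There is an integer $q\ge1$ such that, for $\theta=\theta_0+\zeta^q$, the eigenvalues near $\kappa_{\theta_0}$ are given by finitely many functions $\lambda_j(\zeta)$ holomorphic near zero. They are distinct for small $\zeta\ne0$. Their Riesz projections $\Pi_j(\zeta)$ are holomorphic there, with at most a pole at zero.

On each of the $2q$ rays where $\zeta^q$ is real, the continuous function $\kappa_{\theta_0+\zeta^q}$ coincides with a single branch. Take any two of these rays, with branches $\lambda_j$ and $\lambda_k$. By (7.1), the observation applies to
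$$F(\zeta_1,\zeta_2):=\big(\Pi_k(\zeta_2)\Pi_j(\zeta_1)\rho_*\big)(\emptyset).$$
Hence $F(\zeta,\zeta)\ne0$ for small $\zeta$. Since $\Pi_k(\zeta)\Pi_j(\zeta)=0$ for $j\ne k$, we conclude that $j=k$.

One holomorphic function $\lambda_j(\zeta)$ therefore equals $\kappa_{\theta_0+\zeta^q}$ on all the rays. By the identity theorem, it is invariant under $\zeta\mapsto e^{2\pi i/q}\zeta$, so it is a holomorphic function of $\zeta^q$. Thus $\kappa_\theta$, and with it $\Upsilon(\theta)$, is analytic at $\theta_0$. Since $R$ is arbitrary, the theorem follows. ∎

For these systems and costs, there are consequently no dynamical phase transitions, and the rate function $\mathcal I$ has no affine pieces.

## 8. Bounded Perturbations of a Quadratic Cost

For a classical process, adding a bounded cost to a quadratic one does not affect the finiteness of exponential moments. One might therefore expect a common extension of Theorem 5.1 and the results of [2] to such sums. This fails for the simplest OQHO.

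Consider a one-mode cavity driven by vacuum fields, with $A=-I_2$ and $B=\sqrt2I_2$. Its stationary variables are
$$X_1(t)=a(g_t)+a^\dagger(g_t),\qquad X_2(t)=i\big(a^\dagger(g_t)-a(g_t)\big),$$
where $g_t(r):=\sqrt2e^{r-t}$ for $r\le t$, and $g_t(r):=0$ otherwise. Then
$$\int_0^TX(t)^{\rm T}X(t)\,dt=H_0+2T,$$
where $H_0$ is the differential second quantization of the bounded real operator $D:=4\int_0^T|g_t\rangle\langle g_t|\,dt\succeq0$. Since $H_0$ annihilates the vacuum, the QEF of this system is finite for every $\theta$.

**Theorem 8.1.** *For this cavity, any $T>0$ and Lebesgue almost every $b\in\mathbb R$,*
$$\mathbf E\exp\Big(\theta\int_0^T\big(X(t)^{\rm T}X(t)+b\cos X_1(t)\big)dt\Big)=+\infty\qquad\text{for all }\theta>0.$$
□

*Proof.* Put $H_b:=H_0+b\int_0^T\cos X_1(t)\,dt\succeq-|b|T$. Both terms preserve the vectors on which all powers of the number operator are defined. Hence $m_p(b):=\mathbf EH_b^p$ is a polynomial in $b$ of degree at most $p$.

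Suppose the assertion fails. Then there is a constant $c$ such that $|m_p(b)|\le c^{p+1}p!$ for all $p$, on a bounded set of $b$ of positive measure. By the Remez inequality [25], the coefficients of a polynomial of degree at most $p$ exceed its supremum on such a set by at most a factor exponential in $p$. After enlarging $c$, every coefficient $m_{p,k}$ of $m_p$ therefore has modulus at most $c^{p+1}p!$. It follows that the functions
$$\phi_k(\theta):=\sum_{p\ge0}\frac{m_{p,k}}{p!}\theta^p$$
are bounded uniformly in $k$ at some $\theta>0$.

On the other hand, for imaginary $\theta$, the term of order $k$ in $b$ in the Dyson expansion of $\mathbf Ee^{\theta H_b}$ is computed by (2.2). It equals
$$\frac{\theta^k}{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\int_{([0,1]\times[0,T])^k}\exp\Big(-\frac12\sum_{j,l}\sigma_j\sigma_l\big\langle g_{t_j},e^{\theta|s_j-s_l|D}g_{t_l}\big\rangle\Big)\prod_jds_j\,dt_j.\tag{8.1}$$
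This is an entire function of $\theta$, and differentiation of the Dyson term at zero shows that its Taylor series is $\phi_k$.

At our $\theta>0$, all integrands in (8.1) are positive. Also, $\|g_0\|=1$ and $\langle g_0,e^{\theta D}g_0\rangle>1$. In $\phi_{2k}$, place $k$ points with sign $+1$ in a small square at $(s,t)=(0,0)$, and $k$ points with sign $-1$ in a small square at $(1,0)$. By continuity, the squares can be chosen independently of $k$ so that the exponent is at least $\eta k^2$, for some $\eta>0$. If $\delta$ is their area, then
$$\phi_{2k}(\theta)\ge\frac{(\theta\delta/2)^{2k}}{(2k)!}e^{\eta k^2}\longrightarrow+\infty,$$
which is a contradiction. ∎

## 9. Conclusion

For bounded costs of the class (2.4), we have established the exponential growth rate and the full LDP for zero-mean stationary Gaussian quantum processes satisfying (2.3) and (5.1). These results follow from a complex-time bound which is uniform in the horizon, together with a comparison inequality which also yields robustness to changes in the quantum spectral density. For stable OQHOs and costs satisfying (6.2), the growth rate is analytic and is obtained from an eigenvalue of a transfer operator. Sums of quadratic and bounded costs can have no finite positive exponential moments.

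We do not know whether the exponential decay of the commutator kernel, or the smoothness of the cost, can be weakened in Theorem 5.1. Better constants in Theorem 3.2 would also be needed to make the error and robustness bounds useful for numerical control design.

## Appendix A. A Bound for the Mixed Differences

**Lemma A.1.** *In the setting of Sec. 6, suppose $A$ is Hurwitz and (6.2) holds. Then (6.8) holds for all complex $|\theta|\le R$, with $c_2$ independent of $L$.* □

*Proof.* Let $N$ be the majorant of radius $R/2$ given by Theorem 3.2 for the kernel $C^\circ$. By (6.6), with $Q=Q_L$ and the product ordered by position,
$$Z_\theta(\mathbf c)=\mathbf E^\circ\Big(e^{\theta Q/2}\prod_j\alpha_{(s_j-1/2)\theta}(W_{t_j}(u_j))\;e^{\theta Q/2}\Big).$$
The Cauchy–Schwarz inequality and (6.4) give
$$|Z_\theta(\mathbf c)|\le e^{c_1}\kappa_\theta\prod_{\mathbf c}N(u).\tag{A.1}$$

Next, add a set $\mathbf y$ of charges at time $L$ with *complex* vectors $y_j$, subject to $\sum_j|y_j|\le\eta:=\varepsilon/c_0$. The right-hand side of (2.2) still defines $E$, and for every set $\mathbf b$ of real charges,
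$$E(\mathbf b\cup\mathbf y)=E(\mathbf b)E(\mathbf y)\prod_{\mathbf b}e^{\phi(s,t,u)}.$$
Here, $\phi$ collects the cross terms with $\mathbf y$, and
$$|\phi(s,t,u)|\le\varepsilon|u|e^{-\gamma(L-t)},\qquad|E(\mathbf y)|\le e^{c_0\eta^2}.$$
By (6.2), the series for $Z_\theta(\mathbf c\cup\mathbf y)$ converges uniformly and is holomorphic in the $y_j$. Write $e^\phi=1+(e^\phi-1)$ for the integrated charges and use (6.5). This gives
$$Z_\theta(\mathbf c\cup\mathbf y)=E(\mathbf y)\prod_{\mathbf c}e^\phi\int Z_\theta(\mathbf c\cup\mathbf b)\prod_{\mathbf b}(e^\phi-1)\,\pi_\theta(d\mathbf b).$$
Substituting (A.1) and $|e^\phi-1|\le|\phi|e^{|\phi|}$, we obtain
$$|Z_\theta(\mathbf c\cup\mathbf y)|\le c'\kappa_\theta\prod_{\mathbf c}N(u)e^{\varepsilon|u|},\tag{A.2}$$
where
$$c':=\exp\Big(c_1+c_0\eta^2+\frac{R\varepsilon}\gamma\int|u|e^{\varepsilon|u|}N(u)\,|\mu|(du)\Big)$$
does not depend on $L$.

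Let $p:=|\xi|\ge1$. A charge with zero vector can be omitted from $E$, so the mixed difference vanishes if some $v_j=0$. Otherwise, call $v_j$ *small* if $|v_j|\le\eta/p$. Replace each small $v_j$ by $\zeta_j\eta v_j/(p|v_j|)$, with complex $|\zeta_j|\le1$.

The mixed difference becomes a holomorphic function on a polydisc, which vanishes on every coordinate hyperplane. By (A.2), its modulus is at most
$$c'\kappa_\theta\prod_{\mathbf c}N(u)e^{\varepsilon|u|}\prod_\xi2N(v)e^{\varepsilon|v|}.$$
The Schwarz lemma, applied in each variable, improves this bound by the factor $\prod|\zeta_j|$. At the original vectors, that factor is
$$\prod_\xi\min\Big(1,\frac{p|v|}\eta\Big)\le\prod_\xi\Big(\frac{p|v|}{\eta}\Big)^{1/2}\le\sqrt{p!}\,\prod_\xi\Big(\frac{e|v|}{\eta}\Big)^{1/2}.$$
Since $N(u)=O(e^{\varepsilon|u|})$, this proves (6.8) for a sufficiently large $c_2$. The case $p=0$ follows from (A.1). ∎
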